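# The Price of Thread-Local Tokens in Hindsight Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The program logic of Meyer, Wies, and Wolff proves linearizability without helping protocols. A query may be linearized in hindsight, but an update must take effect at one of its own steps. We show that this discipline has a cost in running time that no redesign of the algorithm avoids. Consider deterministic implementations with n updating and two querying threads. With reads, writes, and compare-and-swap (CAS), every set that obeys the discipline and has a wait-free `size` has an update of more than n/8 steps, however slow `size` is. With arbitrary single-word primitives on w-bit words, every such array of n counters with a wait-free `copy` has an increment of at least n/(6w) steps. Without the discipline, known snapshots serve these workloads with constant-time updates. For CAS on unbounded words, we construct a wait-free snapshot that obeys the discipline and takes O(n log³ n) steps per update and an optimal O(n) steps per scan.

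## 1 Introduction

A program logic built for automation gives up some proofs in order to find the others. The logic of Meyer, Wies, and Wolff [2022], henceforth MWW, makes this trade in its treatment of linearizability. Each operation holds a token that it must spend exactly once, and the token never leaves its thread. An operation that does not change the abstract state may spend its token retrospectively. An operation that changes the abstract state must spend it on the step that makes the change. This suffices to verify the Harris set and its relatives automatically.

It is known that some algorithms fall outside this discipline. MWW name the Herlihy–Wing queue. Such examples leave open whether a different algorithm would be equally fast and have a proof. We ask how fast an implementation can be if it has a proof at all.

*Running Example.* MWW explain past predicates on an array of counters. The operation `inc(i)` is a single fetch-and-add. The operation `copy` reads the array, validates what it has read, and restarts on a mismatch, so it can starve. The algorithmic remedy is known: the snapshot of Jayanti [2005] is wait-free, with constant-time updates and linear-time scans. Sela and Petrank [2022] build on it to add a wait-free `size` to search structures. We show that no remedy with such cheap updates can be verified with thread-local tokens.

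*Contributions.* We extract from the linearizability rules of MWW a semantic condition, and call the implementations that meet it *hindsight implementations* (§4). The condition does not restrict the memory layout. Threads may help one another in any way that leaves the abstract state unchanged.

We study two workloads for n updaters and two readers. In the *tally*, each updater toggles a bit of its own and readers count the ones. Every set with `size` contains a tally. In the *vector*, each updater increments a counter of its own and readers copy all n counters. The table gives worst-case steps for deterministic wait-free implementations.

| Operation and primitives | Hindsight, lower bound | Hindsight, upper bound | Linearizable |
|---|---|---|---|
| Tally update; read, write, CAS | **> n/8** | **O(n log³ n)** | O(1) [Jayanti 2005] |
| Tally query; read, write, CAS | **≥ n** | **O(n)** | O(1) [Jayanti 2002] |
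| Tally query that uses no CAS | **≥ n²/4 − O(n)** | O(n²) [Afek et al. 1993] | O(n log n) [Attiya and Rachman 1998] |
| Vector update; any primitive on one w-bit word | **≥ n/(6w)** | | O(1), if values fit in words [Jayanti 2005] |

Bold entries are proved here. The first three rows allow words of unbounded size. Our main results are the two lower bounds on updates (§5), which assume nothing about the cost of queries beyond wait-freedom. The two new upper bounds are attained by a single algorithm (§6). We prove that it meets the semantic condition, but we do not give a derivation for it in the logic.

## 2 Overview

Call the step at which an update takes effect its *commit*. Call a thread *armed* if its next step is a commit.

*Hiding Commits.* Suppose a thread is armed on a location that nobody accesses for a while. No one can tell whether it commits at the start or at the end of that period. If a query is covered by a chain of overlapping periods of this kind, every value it might return is wrong in some indistinguishable execution. We call the chain a *relay*, and the currently hidden thread its *guard*. To starve a query, the adversary must always find the next guard before releasing the current one.

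*Surviving Revocation.* With CAS, an algorithm can revoke a pending commit by changing the value that the commit expects. It may even revoke all pending commits at once. However, each revocation costs its victim a step, and an update with a bound of U steps can afford few of them.

The adversary keeps the threads in a move-to-front list and always takes the first suitable thread as the next guard. It arranges that a thread moves back in the list only at the expense of its step budget. A thread that was once at the front therefore stays within depth O(U). A relay may break, but each break costs a step to a thread at the very end of the list. If n is much larger than U, such threads never get a fresh budget. So some relay never breaks.

*Rationing Commits.* Our algorithm makes every update obtain a revocable *permit* before it commits. Revocations are charged to commits of older updates. While a snapshot is being computed, new permits are given only in return for work on that computation. The work is assigned so that a batch of s tasks pays fewer than s/8 threads.

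## 3 Programming Model

*Machines.* Threads are deterministic and asynchronous. A step accesses one shared location, which is determined by the local state of the thread. We say the thread *targets* that location. Local computation is free, and the number of locations is unrestricted. We use two machines.

- In the *CAS model*, a step is a read, a write, or a CAS, and locations hold arbitrary values.
- In the *word model*, a step is any deterministic read-modify-write, and each location has at most 2^w values, where w ≥ 1.

A configuration consists of the memory and the local states. An execution is a sequence of steps from the initial configuration. We write Ep for E followed by the next step of p. An operation starts with its first step and returns with its last. It is *wait-free* if it never takes infinitely many steps.

*Workloads.* There are updaters p₁, …, pₙ and two readers r and o. Each repeats its operation forever.

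- In the *tally*, pᵢ calls `flip`, which toggles bit i, initially 0. Readers call `count`, which returns the number of ones.
- In the *vector*, pᵢ calls `inc(i)`. Readers call `copy`, which returns all n counters.

A set implements the tally if pᵢ alternately inserts and deletes a key of its own and readers call `size`. An array of just two counters does so too: updaters alternate between the counters, and readers subtract one from the other.

## 4 Hindsight Implementations

**Definition 4.1.** An implementation is a *hindsight implementation* if some steps can be declared *commits*, depending only on the execution up to and including the step, so that the following hold.

- **(H1)** Every commit is a step of an update. An update contains at most one commit, and exactly one if it has returned.
- **(H2)** Let val(E) be the correct answer to a query after the updates that have committed in E. A query that returns v satisfies v = val(E′) for a prefix E′ that contains its first step and no step after its last.

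*From Derivations to Commits.* In MWW, a predicate CSS(C) says that the structure has contents C. A relation UP(C, C′, k, v) specifies an operation with argument k and result v. An operation starts with a token Obl and must end with Ful(v). Every command is justified by one of three rules.

- **lin-none** keeps the contents and the token.
- **lin-now** takes the contents from C to C′ with UP(C, C′, k, v), and turns Obl into Ful(v).
- **lin-past** applies to `skip`. It turns Obl into Ful(v) if CSS(C) and UP(C, C, k, v) held in the past.

As in MWW, past predicates refer to moments during the current operation.

**Proposition 4.2.** *Suppose a set with `size` or a counter array has an interference-free derivation with these rules. Suppose also that, at each point of an execution, the contents satisfying CSS are unique and determined by the execution so far. Then it is a hindsight implementation on the workloads of §3.*

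The second assumption holds whenever the contents are a function of the heap, as they are in MWW. The proposition uses only the truth of the premises of the rules. It is therefore unaffected by stronger ways of establishing them, such as futures or temporal interpolation [Meyer et al. 2023].

*Commits Are Visible.* For the rest of this section and in Lemma 5.2, fix a wait-free hindsight implementation of either workload. We consider only executions in which o takes no step.

An updater is *armed on X* if it targets X and its next step is a commit. A step of another thread *disarms* it if it is armed before that step and unarmed afterwards. For an updater p, let d_p ∈ {0, 1} be its number of commits minus its number of returned updates.

**Lemma 4.3.** *In both models:*

1. *The memory determines val.*
2. *The memory and the local state of p determine d_p and whether p is armed. Every commit changes the memory.*
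3. *Exchanging two adjacent steps of different threads on different locations changes neither the result of any step nor which steps are commits.*

**Lemma 4.4.** *In the CAS model, let p be armed on X and let q ≠ p.*

1. *The next step of q is not a write to X.*
2. *If that step disarms p, it is a CAS that changes X, and the next step of p is then a failing CAS.*
3. *If q is also armed on X, its step disarms p.*

Appendix A has the proofs.

## 5 Relays

In the tally, a commit has *sign* +1 or −1 according to its effect on val. The sign of an updater is the sign of its next commit.

**Definition 5.1.** A *relay* is an execution E σ₁ c₁ σ₂ c₂ … σₘ cₘ, with sequences of steps σⱼ and commits cⱼ, that has the following properties.

1. The reader r has no query in progress at the end of E.
2. The *window* of cⱼ contains no step on the location of cⱼ and no step of its thread. The window of c₁ is σ₁, and for j > 1 the window of cⱼ is cⱼ₋₁σⱼ.
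3. For the tally only: the σⱼ contain no commits, and the signs of the cⱼ alternate.

**Lemma 5.2.** *In a relay, no query of r returns after E.*

This lemma adapts a reordering argument from earlier snapshot lower bounds (§7). The main work is to sustain a relay against an algorithm that revokes commits.

*The Cost of Updates.*

**Theorem 5.3.** *In the CAS model, every hindsight implementation of the tally with a wait-free `count` has an execution in which some `flip` takes more than n/8 steps.*

By Proposition 4.2, the bound applies to insertions and deletions in any set with a wait-free `size` that is verified as described there. It does so although no two threads ever update the same key.

The restriction on primitives is needed, because one fetch-and-add word implements the tally. For the running example, stronger primitives help only in proportion to the word size.

**Theorem 5.4.** *In the word model, every hindsight implementation of the vector with a wait-free `copy` has an execution in which some `inc` takes at least n/(6w) steps.*

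Neither theorem depends on counters overflowing. If updates are faster than stated, the proofs keep a query running for t steps using only O(n²t) updates.

*The Cost of Queries.*

**Theorem 5.5.** *In the CAS model, every wait-free hindsight implementation of the tally has a `count` of at least n steps. If `count` uses no CAS, it has one of at least h(h − 1) steps, where h = ⌊n/2⌋.*

The second bound is tight up to a constant factor. In the read/write snapshot of Afek et al. [1993], an update takes effect at its one write. A scan returns, in O(n²) steps, values that the registers held simultaneously during the scan. This is a hindsight implementation.

Appendix B proves the results of this section.

## 6 Permits

In a single-writer snapshot for N ≥ 2 threads, `update(v)` sets the component of the caller and `scan` returns all components. It implements both workloads with N = n + 2.

**Theorem 6.1.** *In the CAS model, with unbounded words, the single-writer snapshot has a wait-free hindsight implementation with O(N) steps per scan and O(N log³ N) steps per update.*

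We give the algorithm here and its analysis in Appendix C. Work is assigned by a standard disperser.

**Lemma 6.2.** *For 1 ≤ s ≤ N there are sets Γₛ(1), …, Γₛ(N) ⊆ {1, …, s} of size O(log N), any ⌈s/8⌉ of which cover at least s/2 elements.*

*The Controller.* A *permit* is a fresh location that belongs to one update. It is initially `open` and changes at most once, by CAS. Its owner may change it to `used`, and this step is the commit. Any thread may change it to `void`.

A sequential state machine, the *controller*, stores a vector K of components, the registered updates in order of registration, and a set of *live* permits. An update is *older* than another if it registered earlier. A permit is live from when it is issued until it is *retired*, which happens only after it has been observed not to be open. Retiring a used permit writes its update's value into K and deregisters the update. Retiring a permit a second time has no effect.

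The request `register(v)` registers an update. The request `close(π, status)` retires π.

*Batches.* The controller delegates memory accesses in numbered *batches*, one at a time. A batch has a fixed nonempty list of target permits, whose length is its *size*. In a *probe* batch, the task for a target is to read it. In a *drain* batch, the task is to CAS it from `open` to `void` and then read it.

A request `report(β, results)` is ignored unless β is the current batch. Otherwise the controller records the results and, in a drain batch, retires the reported permits. The batch closes once at least half of its targets have been reported. If a report by an update leaves the batch open, that update is issued a permit, called a *reward*.

*Epochs.* Whenever no epoch is running and some update is registered, a new, consecutively numbered epoch begins. Every registered update without a live permit is issued one. The list S is set to all live permits, youngest update first. The epoch then makes *attempts*, each with three stages.

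1. **Drain.** While some live permit is outside S, run a drain batch on all such permits.
2. **Checkpoint.** Save a copy K* of K.
3. **Probe.** For k = 0, 1, …, let block k consist of positions 2^k to 2^(k+1) − 1 of S. While the block has permits not yet reported in this stage, run a probe batch on them.

If a probe reports a used permit, let ρ be one such permit. The batch closes at once and the attempt *fails on ρ*. The controller deletes ρ and everything before it from S and starts the next attempt. This is the only way S changes within an epoch. If all of S has been reported open, the controller publishes K* with the epoch number, and the epoch ends.

*Running the Controller.* We use a combining tree [Afek et al. 1995; Jayanti 2002]. Each thread writes its numbered requests to its own leaf of a balanced binary tree. Each inner node stores a version number and the latest requests from below. To *refresh* a node, a thread reads it, reads its children, and tries to CAS in the combined value with the next version number.

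The root R also stores the state of the controller. When refreshing R, a thread additionally reads a location M[β], where β is the current batch in the state it read, if there is one. It computes the new state by processing the report in M[β], if any, and then all unprocessed requests. To *call* the controller, a thread writes its leaf and refreshes each ancestor twice, from the bottom up.

```
update(v), by thread i:
  call register(v)
  loop
    read R
    if this update has a live permit π:
      ok := CAS(π, open, used)
      call close(π, ok ? used : void)
      if ok: return
    else:
      let β be the current batch and s its size
      perform the tasks at positions Γ_s(i)
      call report(β, results)

scan():
  x := read R;  e := epoch number in x
  loop
    if no epoch is running in x: return K of x
    if x holds a view published by an epoch > e: return it
    perform all tasks of the current batch β of x
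    M[β] := results;  refresh R twice
    x := read R
```

## 7 Related Work

*Hindsight Reasoning.* Hindsight arguments originate with O'Hearn et al. [2010]. MWW make them part of a program logic, and Meyer et al. [2023] add temporal interpolation. MWW note that thread-local tokens exclude impure future-dependent linearization points, and that one could let threads exchange tokens. Our bounds measure what such an exchange buys. They do not apply to logics that allow it [Liang and Feng 2013], or to complete proof methods [Jayanti et al. 2024; Zhang et al. 2026].

*Helping.* Censor-Hillel et al. [2015] show that snapshots and counters have no wait-free help-free implementation from reads, writes, and CAS. Their notion also forbids helping a query. Hindsight implementations allow that, so they exist and the question becomes one of cost. The case analysis in Lemma 4.4 follows the pattern of their argument and of Herlihy [1991].

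*Lower Bounds for Snapshots.* The closest results are the linear bounds on updates by Israeli and Shirazi [1998], for single-writer registers, and by Attiya et al. [2011], for implementations in which each location is modified only by updates to one component. Ellen et al. [2007] prove an Ω(mn) bound on scans for m-component snapshots that use the minimum number of registers. The idea behind Lemma 5.2, swapping consecutive updates so that a scan cannot return, comes from the flippable executions in this line of work.

Those bounds restrict the memory. Ours allow any number of locations, each modifiable by every thread, including readers. Pending commits can then be revoked, and the move-to-front argument is what handles this. Sulimany et al. [2026] prove an impossibility result for adaptive snapshots, under the assumption that taking a snapshot does not disturb a pending linearization step. We make no such assumption.

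We do not treat randomization or multi-word primitives. The factor log³ n between Theorems 5.3 and 6.1 remains open.

## A Proofs of Section 4

**Proof of Proposition 4.2.** The soundness proof of MWW shows that each assertion of an interference-free derivation holds whenever a thread is at the corresponding program point. Hence every step satisfies the pre- and postcondition of the rule that justifies it.

Declare a step a commit if it changes the contents. By assumption, this depends only on the execution so far. Only lin-now can justify a commit. So a commit spends the token of the executing operation and changes the contents as that operation prescribes. A token is spent at most once, and exactly once by an operation that returns.

For a query, UP forces C′ = C and fixes the result. A query therefore never commits, and either way of spending its token gives (H2).

An update in our workloads changes the contents in every state that can occur while it holds its token. For counters this is immediate. For sets it holds by induction, because only pᵢ changes the membership of its key and it alternates insertions with deletions. So lin-past does not apply to an update, and its lin-now step is a commit. This gives (H1). ∎

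**Proof of Lemma 4.3.** (1) Run a query of o alone after E. It terminates and no commit occurs, so it returns val(E) by (H2). Since o starts in its initial local state, the result depends only on the memory.

(2) In both workloads, a step is a commit exactly if it changes val. By (1), this depends only on the memory before and after the step, and a commit must change the memory. Now run p alone until its next return. This run, and which of its steps are commits, are determined by the memory and the local state of p. By (H1) the run contains 1 − d_p commits.

(3) Both orders give the two steps the same results and lead to the same configuration. Each updater involved has returned from the same number of updates in both orders, and by (2) it has the same d_p. So it has made the same number of commits. Later steps start from the same configurations, and (2) applies to them. ∎

**Proof of Lemma 4.4.** Let E be the execution so far.

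(1) Suppose q writes X. Then Epq and Eq agree on the memory, the local state of q, and the number of returns of q. By Lemma 4.3(2), q has made the same number of commits in both, namely none if it is a reader. But p has one more commit in Epq. So val differs, contradicting Lemma 4.3(1).

(2) A step on another location leaves p armed by Lemma 4.3(3). A step that does not change the memory leaves p armed by Lemma 4.3(2). So q changes X, and by (1) its step is a CAS.

If p were about to write, Eqp and Ep would agree on the memory, the local state of p, and the number of returns of p. Then p would commit in both and would not be disarmed. So p is about to CAS. That CAS would change X after E, so it expects the old value and fails after Eq.

(3) By (1) with the roles exchanged, p is not about to write. Its commit is thus a CAS that expects the current value of X. The commit of q changes that value. The CAS of p then fails and is not a commit. ∎

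## B Proofs of Section 5

### B.1 Proof of Lemma 5.2

Suppose a query of r returns v after E. By truncating the relay, assume it returns in σₘ. Lemma 4.3(3) lets us move any cⱼ to the front of its window. The query still returns v, and the same steps are commits.

*Vector.* By (H2), v = val(E′) for a prefix E′ that extends E and does not contain cₘ. Let cⱼ be the first of c₁, …, cₘ outside E′. The vector v determines exactly which commits of each thread it counts. It does not count cⱼ, and if j > 1 it counts cⱼ₋₁.

Move cⱼ to the front of its window. If j = 1, then c₁ now precedes the query. If j > 1, every prefix that contains cⱼ₋₁ now contains cⱼ. In both cases no prefix allowed by (H2) has value v, a contradiction.

*Tally.* Let v₀ = val(E) and let s be the sign of c₁. Moves for indices of the same parity act on disjoint segments, so they can be made together.

Move all cⱼ with j odd. The commits after E now come in the order c₁; c₃, c₂; c₅, c₄; and so on. The first precedes the query, and if m is even then cₘ follows it. Throughout the query, val is v₀ + s or v₀ + 2s.

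Instead move all cⱼ with j even. The order is c₂, c₁; c₄, c₃; and so on. If m is odd then cₘ follows the query. Throughout the query, val is v₀ or v₀ − s.

By (H2), v lies in two disjoint sets, a contradiction. ∎

### B.2 Proof of Theorem 5.3

Suppose every `flip` takes at most U steps, where n ≥ 8U. Then the implementation is wait-free, so Lemmas 4.3, 4.4, and 5.2 apply.

The *age* of an updater is the number of steps it has taken since its last commit, or since the start if it has not committed. By (H1), ages are at most 2U − 2. The *weight* of an updater is twice its age, plus one if it is armed. Weights are at most 4U − 3.

*The adversary.* Let ℓ = 4U − 1. Let ℓ updaters each run one `flip` alone, and put them in a list L₋₁. Put ℓ other updaters in a list L₊₁. Positions are numbered from 1 at the front, and every member of Lₛ will always have sign s. One further updater, in neither list, is the *guard* g.

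From now on the following *reflex rule* is in force: whenever a step disarms listed threads, each of them immediately takes one step. By Lemma 4.4(2), these are failing CAS steps on the location just accessed. They are not commits, and they neither arm nor disarm any other thread.

To *restart*, run r until it has no query in progress, and then run g until it is armed. This terminates because queries are wait-free and ages are bounded. The adversary begins with a restart and then plays rounds. At the start of a round, let g have sign s and be armed on X.

1. If r does not target X, it takes one step.
2. While some listed thread is unarmed and does not target X, it takes a step. This terminates because ages are bounded.
3. One of two cases applies.
   - *Handover.* Some thread in L₋ₛ is armed on a location other than X. Remove the first such thread k from the list. Let g commit, and put g at the front of L₋ₛ. The new guard is k.
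   - *Break.* There is no such thread. Let z be the last thread of L₋ₛ. If z is unarmed, it takes a step. Otherwise z is armed on X. Then let g commit, so that z takes a reflex step by Lemma 4.4(3). In either case, restart.

Stages 1 and 2 do not access X, even through reflex steps, so g stays armed during them. A handover accesses only X, so k stays armed.

A listed thread steps only when unarmed, and hence never commits. Measure weights at moments when no reflex step is due. The weight of a listed thread then never decreases, since losing its armed status is followed by a step. The weight strictly increases when the thread takes a step or becomes armed.

**Claim.** *At the end of stage 2, every listed thread that has been a guard has position at most its weight plus one.*

The claim holds vacuously in the first round. Positions change only at a handover. The old guard gets position 1, the threads ahead of k move back by one, and all others keep their positions.

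Let q be ahead of k. Then q targets X: otherwise it would be armed, because stage 2 has ended, and k would not be the first such thread. If q is armed, the commit of g disarms it by Lemma 4.4(3), and it takes a reflex step. If q is unarmed, consider the next round, whose guard is not on X. By the end of stage 2 of that round, q has taken a step or become armed. In both cases its weight has increased, which proves the claim.

*There are finitely many breaks.* By the claim, former guards have position at most 4U − 2 < ℓ. So the thread z in a break has never been a guard, and has not committed since the lists were formed. Every break increases the age of such a thread. Hence there are at most 2nU breaks.

*The last relay never ends.* Let E be the execution up to the end of the last restart. Every later round ends in a handover. Let c₁, c₂, … be the commits of these handovers. They are the only commits after E, and their signs alternate. From the end of E or from cⱼ₋₁ up to cⱼ, the thread of cⱼ takes no step and its location is not accessed. So the prefix ending in cₘ is a relay for every m.

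Consecutive guards are on different locations, so r takes a step in at least one of any two consecutive rounds. It thus takes infinitely many steps. By Lemma 5.2 it never returns, contradicting wait-freedom. ∎

### B.3 Proof of Theorem 5.4

We first replace Lemma 4.4 by a counting argument.

**Lemma B.1.** *Consider a wait-free hindsight implementation of the vector in the word model. If all updaters in a set Q target X, they can take one step each in such an order that at most 3w − 2 of the steps are commits.*

*Proof.* Call a member of Q *waiting* if it has not yet taken its step. While some waiting thread is unarmed, let the one with the least index step. When all waiting threads are armed, *choose* one to commit, and continue.

Suppose that, however we choose, there are w choices at each of which at least 2w threads are waiting. Then the first w choices yield at least (2w)^w sequences of distinct threads. They form at least (2w)^w / w! ≥ 2^w different sets. Together with the starting point, this gives 2^w + 1 values of val for memories that differ only at X. This contradicts Lemma 4.3(1).

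So in some run, fewer than 2w threads are waiting after at most w − 1 commits. Let those threads step in any order. ∎

Call such a schedule a *flush* of Q.

Suppose every `inc` takes at most U steps, where n > 6wU. Keep one guard and a single list of the other n − 1 updaters. Ages, restarts, and stages 1 and 2 are as in §B.2, without the reflex rule. Stage 3 becomes the following.

- *Handover.* Some listed thread is armed on a location other than X. Let k be the first, and let Q be the set of threads ahead of it. Let g commit, and flush Q. Remove k, which is the new guard. Move g and the members of Q that committed to the front.
- *Break.* There is no such thread. Flush the whole list, move the threads that committed to the front, and restart.

In both cases the flushed threads all target X, because stage 2 has ended. A thread moved to the front gets a position below 3w. Every other flushed thread moves back by less than 3w, and its age increases by one. Unflushed threads keep their positions. By induction, every listed thread that has ever committed has position at most

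3w · (age + 1) ≤ 3w(2U − 1) < n − 1.

So the last thread in the list has never committed. Every break makes such a thread take a step, and a thread takes at most U steps up to and including its first commit. Hence there are at most nU breaks.

After the last restart, the commits of the guards form arbitrarily long relays as in §B.2. Indeed, each flush accesses only the location of the old guard, and relays for the vector may contain further commits. Again r takes infinitely many steps without returning, a contradiction. ∎

### B.4 Proof of Theorem 5.5

Let h updaters run one `flip` each, so that at least h updaters have each sign. Apply the following moves for as long as possible.

1. An unarmed updater takes a step.
2. Suppose pᵢ and pⱼ, with i < j, are armed on the same location. Then pⱼ commits, and pᵢ takes a step, which is not a commit by Lemma 4.4(3). Finally pⱼ runs alone through its next commit.

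Both moves preserve all signs. Suppose they continue forever, and let i be the least index of a thread that takes infinitely many steps. Eventually no thread of smaller index steps. From then on pᵢ cannot be the larger index in move 2, so it never commits. This contradicts wait-freedom.

We thus reach an execution E after which all n updaters are armed on distinct locations. Run a query of r alone. If it missed one of these locations, appending the commit on that location would give a relay in which the query returns. So it takes at least n steps.

Now suppose `count` uses no CAS. By Lemma 4.4(2), neither r nor a commit on another location disarms a thread. Select h threads of each sign. Starting from E, play 2h stages of alternating sign. In a stage, let a be the number of selected threads of that sign that have not committed since E. Run r until it has accessed a − 1 of their locations during the stage, or until it returns. Then let one of these threads whose location was not accessed in the stage commit.

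After every stage we have a relay, so r does not return. Its query therefore takes at least 2(0 + 1 + … + (h − 1)) = h(h − 1) steps. ∎

## C Proofs of Section 6

**Proof of Lemma 6.2.** Let D = ⌈log₂ N⌉ + 9 and b = ⌈s/8⌉. Form each set from D independent uniform draws. The probability that some b sets all lie within some set of size less than s/2 is at most

N^b · 2^s · 2^(−Db) ≤ (N · 2^(8−D))^b < 1. ∎

The rest of this appendix proves Theorem 6.1.

### C.1 The Controller

Suppose a thread refreshes a node twice. Then some successful refresh of that node lies entirely between the first read and the last CAS of the thread. This is clear if one of its own succeeds. Otherwise, the version it read the second time was written after its first read, and the refresh that replaced that version qualifies.

Each successful refresh of a node reads the children after the previous successful one has finished. So a node never reverts to an older request. By induction along the path to the root, a call is processed exactly once, before it returns, and costs O(log N) steps. Likewise, batch β is closed once a scan has written M[β] and refreshed R twice. We place each transition of the controller at the CAS on R that installs it.

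We use three invariants.

**(I1)** *Each thread has at most one live permit.* An update is deregistered before it returns, so a thread has at most one registered update. At the start of an epoch, permits go only to updates without a live one. An update that is rewarded in batch β had no live permit when it read β from R. It cannot have received one since, because no epoch has started.

**(I2)** *A permit in S is not void.* Only drain targets are voided. The drain targets of earlier epochs were retired before those epochs ended, so they are not in S. The drain targets of the current epoch were outside S when targeted, and S only shrinks. This covers delayed tasks of closed batches as well.

**(I3)** *If no live permit is used, K is the abstract state.* A permit can become used only while it is live. Retiring it records its value in K, and its update returns only after that.

### C.2 The Hindsight Conditions

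An update returns after its first successful CAS on a permit, so (H1) holds.

If a scan finds no epoch running, then no permit is live. By (I3), it returns the abstract state at that read.

Otherwise it returns the vector K* saved at the checkpoint of a successful attempt. The epoch of that attempt began after the first step of the scan, so the checkpoint lies within the scan. At the checkpoint, all live permits were in S. Each permit in S was afterwards read as open, by a thread that learned of a probe batch of this attempt. So none was used at the checkpoint, and (I3) gives (H2).

### C.3 The Cost of a Scan

Fewer than s/8 distinct threads are rewarded in a batch of size s. Otherwise their reports would cover half of the targets by Lemma 6.2, and the last of them would have closed the batch. By (I1), fewer than s/8 of the rewards of a batch are live when it closes.

Fix an epoch. Let P and Q be the total sizes of its closed probe batches and closed drain batches.

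Within a block, the sizes of successive probe batches at least halve. An attempt that fails in block k therefore contributes less than 4 · 2^k to P, and it deletes at least 2^k permits from S. A successful attempt contributes at most 2|S|. Initially |S| ≤ N, so P ≤ 4N.

All targets of a drain batch are live when it opens, and at least half are retired when it closes. Every drain target either belonged to the initial S or is a reward that outlived an earlier batch of the epoch. Hence

Q/2 ≤ N + (P + Q)/8,

which gives Q ≤ 4N. At most one further batch is open, and its size is at most N.

A scan works only on batches of epochs e and e + 1, and on each at most once. It spends O(s) steps on a batch of size s. So it takes O(N) steps.

### C.4 The Cost of an Update

If a drain batch of size s is followed by another in the same attempt, the latter has size at most s/2 + s/8. The probe stage has O(log N) blocks with O(log N) batches each. So an attempt has O(log² N) batches.

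Fix an update u. Each iteration of its loop costs O(log N) steps. We charge every iteration that does not commit to a batch.

- An iteration that performs tasks is charged to the batch of those tasks. After the report, either that batch is closed or u has received a permit that only a later batch can void. So no batch is charged twice in this way.
- An iteration whose CAS on π fails is charged to the drain batch whose task voided π. By (I1), a drain batch targets at most one permit of u. So again no batch is charged twice.

Call an attempt *bad* if it contains a charged batch. It remains to show that there are at most 2N + 1 bad attempts.

At some moment of a bad attempt, u is registered, has not committed, and has no permit in S. For the first kind of charge, take the moment when u reads R and has no live permit. For the second, take the opening of the batch, when the one live permit of u is outside S. In either case a permit of u in S would be open by (I2), and hence live, which is impossible.

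If a bad attempt is the first of its epoch, then u registered during it, since otherwise u would have a permit in S. There is at most one such attempt.

Every other bad attempt directly follows a failure on some used permit ρ. We claim that ρ belongs to an update older than u. This is clear if u registered after the epoch began. Otherwise u had a permit in the initial S. That permit has since been deleted, and it is not ρ, because u has not committed. Deletions remove prefixes of S, and ρ is the last permit deleted so far. So the permit of u preceded ρ, and S is ordered youngest first. This proves the claim.

An update has at most one used permit. That permit causes at most one failure, because it is then deleted from S and retired before the epoch ends.

Finally, the update of ρ was registered when its epoch began. Let t be the time at which u registered. If that epoch began before t, it is the epoch running at t, which started with at most N registered updates. Otherwise the update of ρ, being older than u, was one of the at most N updates registered at time t. So there are at most 2N candidates for ρ, and at most 2N + 1 bad attempts.

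Thus u makes O(N log² N) iterations and takes O(N log³ N) steps. ∎
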